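\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Limit laws of sums of $q$-independent random variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
The $q$-central limit theorem of Umarov, Tsallis and Steinberg is widely read as saying that normalized sums $S_N$ of $q$-independent variables converge in law to a $q$-Gaussian. We show that this is false for all three types of $q$-independence and every $1<q<2$ ($q<5/3$ for the third type). For $1<q<3/2$, under the usual centring and moment conditions, we determine all symmetric limit laws. They form a convex set, described by a majorization inequality, which contains Gaussian and uniform laws. In the whole range of $q$, every symmetric law is a possible limit of $S_N/N^\alpha$ when $1/2<\alpha<q/2$, and some exchangeable $q$-independent sequence obeys the classical central limit theorem. For $q>6/5$ we deduce that $q$-independence of the errors does not determine the limit law of the kernel regression estimator.

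\begin{center}\textbf{R\'esum\'e}\end{center}
Nous montrons que la $q$-ind\'ependance n'entra\^ine pas la convergence en loi vers une $q$-gaussienne, pour $1<q<2$ ($q<5/3$ pour le troisi\`eme type). Pour $1<q<3/2$, sous les conditions usuelles de centrage et de moments, nous d\'eterminons toutes les lois limites sym\'etriques.

\bigskip
\noindent\textbf{Keywords:} $q$-central limit theorem, $q$-independence, majorization, exchangeability, regression estimation.

\noindent\textbf{2020 Mathematics Subject Classification:} 60F05, 60E15, 60G09, 62G08.

\section{Introduction}

Statistical inference in $q$-calculus calls for a central limit theorem with a $q$-Gaussian limit. Nkou and Melong \cite{NM} derive the asymptotic $q$-normality of a kernel regression estimator from such a statement. It is formulated for $0<q<1$ and for independent variables which, once centred, satisfy $X_kX_l=qX_lX_k$. For real random variables this relation means $X_kX_l=0$, which is impossible for independent nondegenerate variables. The literature cited in \cite{NM} contains another version, designed for ordinary dependent variables and for $q>1$: the $q$-central limit theorem of Umarov, Tsallis and Steinberg \cite{UTS}. It is the usual justification for treating $q$-Gaussians as attractors, and is still quoted in this role \cite{CM}. We ask what its hypothesis, $q$-independence, implies about limit laws.

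The argument of \cite{UTS} gives the convergence of a nonlinear $q$-Fourier transform of $S_N/N^H$, where $H=1/(4-2q)$. Hilhorst \cite{H} showed that this transform is not injective, so that convergence in law does not follow from the argument. He also asked whether the hypothesis can be met in any nontrivial way. His examples are densities, not $q$-independent sequences. Umarov and Tsallis \cite{UT10,UT16} replied that they cannot occur as limits, and that the limit law is unique and cannot have compact support. Limit theorems with $q$-Gaussian limits are known for other forms of dependence \cite{VP,HJU,BO}, but they do not decide this question.

We show that the limit need not be $q$-Gaussian, for every $1<q<2$ and all three types of $q$-independence ($q<5/3$ for the third). For $q<3/2$ we give a necessary and sufficient condition for a symmetric law to be the limit of $S_N/N^H$, under the centring and moment conditions of Section 4. All these limits, including compactly supported ones, occur with one and the same marginal law. The theorem cannot be restored by requiring $q$-independence of every finite subfamily, or even exchangeability. For the second type and $q<3/2$, it cannot be restored by requiring $q$-Gaussian summands and smooth unimodal densities for the partial sums.

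The reason is that the $q$-Fourier transform records only a weighted rearrangement of a density. Under weak limits this information becomes a majorization inequality, as in Ryff's theory of orbits \cite{R}. Conversely, we turn strict inequalities into equalities by adding fine oscillations to the density of one sum at a time. This scheme is borrowed from convex integration \cite{DS}, and its elementary step is the balayage of Chacon and Walsh \cite{CW}. The main work is to carry it out for infinitely many sums of the same variables.

Section 2 recalls the $q$-Fourier transform. Section 3 defines $q$-independence and the candidate limit laws. The assumptions, main results and auxiliary results are in Section 4, and the remaining proofs are in Section 5.

\section{Preliminaries}

For $1<q<2$ put
$$
\lambda=\frac1{q-1}>1,\qquad H=\frac1{4-2q}=\frac{\lambda}{2(\lambda-1)},\qquad q_1=\frac{1+q}{3-q}.
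$$
Then $H>1/2$, and $H<1$ exactly when $q<3/2$. Also $1/(q_1-1)=\lambda-1/2$. With principal branches, $\exp_q(z)=(1-z/\lambda)^{-\lambda}$ and $\ln_q(z)=\lambda(1-z^{-1/\lambda})$; the same notation is used for any index greater than $1$. A $q$-Gaussian density is a rescaling of $c(1+x^2)^{-\lambda}$.

If $X$ has density $f$, its $q$-Fourier transform \cite{UTS} is
$$
F_q[X](\xi)=\E\exp_q\big(i\xi W_q(X)\big),\qquad\text{where } W_q(X)=Xf(X)^{q-1}.
$$
For $a>0$ we have $W_q(aX)=a^{2-q}W_q(X)$. Let $\Gamma$ be a gamma variable with shape and rate $\lambda$, independent of a variable $W$. Then
\begin{equation}\label{gamma}
\E\exp_q(i\xi W)=\E e^{i\xi\Gamma W},\qquad \E\Gamma=1,\qquad \E\Gamma^2=q.
\end{equation}
This function determines the law of $W$, because $\E[|\Gamma W|^{it};\pm W>0]=\E\Gamma^{it}\,\E[|W|^{it};\pm W>0]$ and $\E\Gamma^{it}\ne0$.

The letters $c,C$ denote positive constants that may change from line to line. We identify a variable, its law and its density when no confusion can arise.

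\section{Sums of $q$-independent variables}

The types I, II and III of \cite{UTS}, indexed as in \cite{UT10}, correspond to
$$
(p,s)=(q,q),\qquad (q_1,q),\qquad (q_1,q_1).
$$
We always suppose $s<2$, and put $\ell=1/(s-1)>1$. Write $S_A=\sum_{i\in A}X_i$ and $S_N=X_1+\dots+X_N$. An identically distributed sequence $(X_i)$, centred as in Assumption \ref{A2} below, is \emph{$q$-independent} if $X_1$ and $S_A$ have densities and
\begin{equation}\label{qind}
F_q[S_A](\xi)=\exp_p\big(|A|\ln_pF_s[X_1](\xi)\big),\qquad \xi\in\R,
\end{equation}
for all $A=\{1,\dots,N\}$, $N\ge2$. The right side is the $p$-product of $|A|$ copies of $F_s[X_1]$. We call the sequence \emph{completely $q$-independent} if this holds for every finite set $A$ with $|A|\ge2$.

\begin{Lemma}\label{fixed}
For $\beta>0$ there is a bounded symmetric variable $W_*$, unique in law, such that $\E\exp_q(i\xi W_*)=\exp_p(-\beta\xi^2)$. As $u,w\downarrow0$,
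\begin{equation}\label{small}
L_*(u):=\E\min(1,u|W_*|^{-\lambda})\sim cu^{1/\lambda},\qquad \p(|W_*|\le w)\asymp w.
\end{equation}
The same holds with $(s,\ell)$ in place of $(q,\lambda)$; we call the resulting variable $W_0$.
\end{Lemma}
\textbf{Proof.} Let $\kappa=1/(p-1)\in\{\lambda,\lambda-1/2\}$. After scaling, we need $\E(1-zW)^{-\lambda}=(1-z^2)^{-\kappa}$. By comparison of power series and analytic continuation, it suffices to find a symmetric $W\in[-1,1]$ with
\begin{equation}\label{mellin}
\E|W|^{2z}=\frac{(\kappa)_z\,(1/2)_z}{(\lambda/2)_z\,((\lambda+1)/2)_z},\qquad \Re z>-\tfrac12,
\end{equation}
where $(a)_z$ is the Pochhammer symbol. If $\kappa=\lambda-1/2$, take $W=2T/(1+T^2)$, where $T$ has density $c(1+x^2)^{-\lambda}$. Then (\ref{mellin}) is a beta integral. If $\kappa=\lambda$, let $-\log W^2$ be compound Poisson with L\'evy density
$$
\frac{(e^{-t/2}-e^{-\lambda t/2})(1-e^{-\lambda t/2})}{t(1-e^{-t})},\qquad t>0.
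$$
Then (\ref{mellin}) follows from the classical formula $\log\frac{(a)_z}{(b)_z}=-\int_0^\infty(1-e^{-zt})\frac{e^{-at}-e^{-bt}}{t(1-e^{-t})}dt$.

Mellin inversion gives $L_*(u)=\frac1{2\pi i}\int u^z\,\E|W_*|^{-\lambda z}\frac{dz}{z(1-z)}$ along $\Re z=1/(2\lambda)$. By Stirling's formula the ratio in (\ref{mellin}) is bounded at infinity in vertical strips. The first pole to the right of the line is the simple pole $z=1/\lambda$. Moving the line past it proves the first part of (\ref{small}). The second follows from
$$
2L_*(u)-L_*(2u)\le\p(|W_*|^\lambda\le2u)\le L_*(2u).
$$
Since $\kappa\in\{\ell,\ell-1/2\}$, the proof also applies to $W_0$. $\Box$

\medskip
Consequently (\ref{qind}) holds whenever
\begin{equation}\label{goal}
W_s(X_1)\overset{d}=W_0\qquad\text{and}\qquad W_q(S_A)\overset{d}=\sqrt{|A|}\,W_* .
\end{equation}

Let $m(dx)=|x|^{-\lambda}dx$ on $\R\setminus\{0\}$. Below, $G$ ranges over the Borel subsets of $\R\setminus\{0\}$ with $m(G)<\infty$. For a probability law $\nu$ and $u>0$ put
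$$
D_\nu(u)=\sup_G\{\nu(G)-u\,m(G)\},\qquad D_*(u)=1-L_*(u)=\E(1-u|W_*|^{-\lambda})_+ .
$$
If $X$ has density $g$, then
\begin{equation}\label{D}
D_X(u)=\int\big(g(x)-u|x|^{-\lambda}\big)_+dx=\E\big(1-u|W_q(X)|^{-\lambda}\big)_+ .
\end{equation}
For $t\ge0$, let $\K(t)$ be the set of laws $\nu$ such that
\begin{equation}\label{K}
\nu(G)\le D_*(v)+vt\,m(G)\qquad\text{for all $G$ and all $v>0$}.
\end{equation}
For $t>0$ this says $D_\nu(u)\le D_*(u/t)$ for all $u$. As $D_*$ vanishes for large $u$, the set $\K(1)$ consists exactly of the laws $\nu=\nu(\{0\})\delta_0+g(x)dx$ with
\begin{equation}\label{major}
\int\big(g(x)-u|x|^{-\lambda}\big)_+dx\le\E\big(1-u|W_*|^{-\lambda}\big)_+\qquad\text{for all }u>0.
\end{equation}

\begin{Lemma}\label{basic}
(a) $D_\nu(u)$ is convex in $u$ and weakly lower semicontinuous in $\nu$.

(b) If $X\in\K(t)$ and $a\ge0$, then $aX\in\K(a^{\lambda-1}t)$. A mixture of laws in $\K(t)$, with $t$ random, belongs to $\K(\E t)$.

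(c) If $X$ is symmetric and $D_X(u)=D_*(u/t)$ for all $u$, then $X$ has a density and $W_q(X)\overset d=t^{1/\lambda}W_*$.
\end{Lemma}
\textbf{Proof.} By outer regularity of $m$, the supremum may be taken over open sets, which gives (a). Part (b) follows from (\ref{K}) and $m(G/a)=a^{\lambda-1}m(G)$. In (c), $D_X(0+)=1$ excludes an atom at $0$, so $X$ has a density. By (\ref{D}), $D_X$ determines the law of $|W_q(X)|$, and $W_q(X)$ is symmetric. $\Box$

\section{Assumptions and results}

\subsection{Assumptions}

\begin{Assumption}\label{A1}
We have $1<q<2$ and one of the three types is fixed. For type III, $q<5/3$.
\end{Assumption}

\begin{Assumption}\label{A2}
The density $f$ of $X_1$ satisfies $\beta=\frac s2\int x^2f(x)^{2s-1}dx<\infty$ and $\int xf(x)^s\,dx=0$.
\end{Assumption}

\begin{Remark}\upshape
The restriction for type III is the condition $s<2$, also imposed in \cite{UTS}. Assumption \ref{A2} gives the centring and moment conditions of \cite{UTS} without the normalizing factors $\int f^s$ and $\int f^{2s-1}$, which cancel in the scaling of the sums. In Theorems \ref{T2} and \ref{T4} the density $f$ is bounded, so these factors are finite too. The scaling used in \cite{UTS,UT10} for types I and II is $N^H$ times a constant depending on $f$; by (\ref{qind}), $N^H$ is also the correct scale for type III.
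\end{Remark}

\subsection{Main results}

The first theorem states what $q$-independence does imply. The set $\K(1)$ is formed with the constant $\beta$ of Assumption \ref{A2}.

\begin{Theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, if $(X_i)$ is $q$-independent, then $(S_N/N^H)$ is tight and each of its limit laws belongs to $\K(1)$.
\end{Theorem}

The next theorem contains the converse.

\begin{Theorem}\label{T2}
Under Assumption \ref{A1}, let $\beta>0$. There is a bounded even density $f$ on $[-1,1]$, satisfying Assumption \ref{A2} with this $\beta$, for which each of the following can be achieved by a completely $q$-independent sequence with marginal density $f$.
\begin{enumerate}
\item[(i)] If $q<3/2$ and $\nu\in\K(1)$ is symmetric, $S_N/N^H$ converges almost surely to a variable with law $\nu$.
\item[(ii)] If $1/2<\alpha<q/2$ and $\nu$ is any symmetric law, $S_N/N^\alpha$ converges almost surely to a variable with law $\nu$.
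\item[(iii)] Given $\eps>0$, $\E\sum_{i\ge1}|X_i-X_i^0|\le\eps$ for an i.i.d.\ sequence $(X_i^0)$ with density $f$.
\end{enumerate}
\end{Theorem}

Thus, for $q<3/2$, \emph{a symmetric law is a limit in the $q$-central limit problem if and only if it belongs to the set $\K(1)$ described by (\ref{major})}. This set contains $\delta_0$. By Lemmas \ref{basic}(b) and \ref{tests}(a), it also contains all centred Gaussian and uniform laws of small enough variance. This contradicts the conclusions of \cite{UT10,UT16} on uniqueness and on compact support. In (iii), $S_N/N^H\to0$, so the $q$-Gaussian limit fails for every $q$ allowed by Assumption \ref{A1}.

Symmetry between the summands does not help.

\begin{Theorem}\label{T3}
Under Assumption \ref{A1}, for every $\beta>0$ there is an exchangeable $q$-independent sequence with values in $[-1,1]$, satisfying Assumption \ref{A2}, such that $S_N/\sqrt N$ converges in law to a nondegenerate centred Gaussian law.
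\end{Theorem}

These constructions use oscillating densities. The following simpler example shows that smoothness and unimodality do not force a $q$-Gaussian limit either.

\begin{Theorem}\label{T4}
Let $1<q<3/2$. There is a $q$-independent sequence of type II with $q$-Gaussian marginals such that the variables $S_N/N^H$, $N\ge2$, all have the same positive, even, unimodal $C^\infty$ density, and this density is not $q$-Gaussian.
\end{Theorem}

We now return to regression. Let $Y_i=r(U_i)+X_i$, where $r\in C^2[0,1]$ and the $U_i$ are i.i.d.\ uniform on $[0,1]$, independent of the errors $(X_i)$. Let $K$ be a bounded even probability density with compact support, let $h_n=n^{-1/5}$, and put
$$
\widehat r_n(x)=\frac{\sum_{i\le n}Y_iK_i}{\sum_{i\le n}K_i},\qquad K_i=K\Big(\frac{x-U_i}{h_n}\Big),\qquad 0<x<1.
$$

\begin{Corollary}\label{C1}
Under Assumption \ref{A1}, let $q>6/5$, and let $\sigma^2$ be the variance of the density $f$ of Theorem \ref{T2}. For every symmetric law $\nu$ there are completely $q$-independent errors with density $f$ such that, in law,
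$$
\sqrt{nh_n}\,\big(\widehat r_n(x)-r(x)\big)\longrightarrow \mathcal N\Big(\tfrac12r''(x)\int u^2K(u)du,\ \sigma^2\int K(u)^2du\Big)*\nu .
$$
\end{Corollary}

\begin{Remark}\upshape
We do not determine the nonsymmetric limits of $S_N/N^H$, nor the full set of its limits when $q\ge3/2$. In these cases Theorem \ref{T1} is only a necessary condition.
\end{Remark}

\subsection{Auxiliary results}

The basic operation raises $D_g(u)$ almost to its permitted maximum, while changing $g$ very little in the weak topology.

\begin{Lemma}\label{osc}
Let $g\in\K(t)$ be an even continuous density with compact support, and let $u,\eta>0$. There are phases $\vartheta_k$ and a continuous function $\Phi$ on $\R\times(\R/\mathbb Z)$ with the following properties. The function $\Phi$ lies between two positive constants, is even in its first variable, and satisfies $\int_0^1\Phi(x,\vartheta)d\vartheta=1$. The functions
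$$
\phi_k(x)=\Phi\big(x,ke^{x^2}+\vartheta_k\big)
$$
tend to $1$ weak-$*$ in $L^\infty$, each $g\phi_k$ is a density in $\K(t)$, and $\lim_kD_{g\phi_k}(u)>D_*(u/t)-\eta$.
\end{Lemma}
\textbf{Proof.} If $D_g(u)=D_*(u/t)$, take $\Phi=1$. Otherwise consider the affine function
$$
T(v)=\E\big[1-v/(t|W_*|^\lambda)\,;\ t|W_*|^\lambda>u\big].
$$
It lies below $D_*(v/t)$, with equality at $u$. Its slope is negative, and $T(0)<1=D_g(0+)$ by (\ref{small}). Hence $\{T>D_g\}$ is an interval $(a,b)$ with $0<a<u<b<\infty$.

Put $w(x)=|x|^\lambda g(x)$ and $O=\{a<w<b\}$. On $O$ let $z=(w-a)/(b-a)$ and
$$
w(x)\Phi(x,\cdot)=a+(b-a)\,1_{[0,z(x)]}*\chi,
$$
where $\chi$ is a narrow continuous probability density on the circle. Put $\Phi=1$ off $O$. Then $\Phi$ is continuous, has mean $1$, and lies in $[a/b,b/a]$. The integral $\int g\phi_k$ is a continuous function of $\vartheta_k$ with mean $1$, so we can choose $\vartheta_k$ to make it equal to $1$. Fourier approximation in $\vartheta$ and the Riemann--Lebesgue lemma show that a continuous function of $(x,ke^{x^2}+\vartheta_k)$ converges weak-$*$, on bounded sets, to its mean in $\vartheta$.

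On $O$ we have $a\le w\phi_k\le b$, and the mass of $O$ is unchanged. So $D_{g\phi_k}=D_g$ outside $(a,b)$, and by convexity $D_{g\phi_k}\le T$ on $[a,b]$. Thus $g\phi_k\in\K(t)$. Finally, as $k\to\infty$ and then $\chi$ shrinks, $D_{g\phi_k}(v)$ tends, for $v\in[a,b]$, to
$$
\int_{\{w\ge b\}}(w-v)\,dm+(b-v)\int_Oz\,dm .
$$
This affine function agrees with $D_g$ at $a$ and $b$, so it equals $T$. $\Box$

\medskip
The marginal law of Theorem \ref{T2} is given by the next result.

\begin{Proposition}\label{marg}
There is a bounded even density $f$ on $[-1,1]$ such that $W_s(f)\overset d=W_0$ and $f^{*N}\in\K(N^{\lambda/2}/2)$ for all $N\ge2$.
\end{Proposition}

Fix this $f$, with variance $\sigma^2$. Let $\mathbf c=(c_i)$ be a random sequence in $[-\frac12,\frac12]$ with $-\mathbf c\overset d=\mathbf c$. A \emph{model of rank $n$} over $\mathbf c$ is a sequence $(X_i)$ whose conditional law given $\mathbf c$ has the following form:
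\begin{itemize}
\item each $X_i$ has density $(1+c_ix)f(x)$;
\item $(X_1,\dots,X_n),X_{n+1},X_{n+2},\dots$ are independent;
\item $(X_1,\dots,X_n)$ has density $h(c,x)\prod_{i\le n}f(x_i)$, where $c=(c_1,\dots,c_n)$, the function $h$ is continuous and positive on $[-\frac12,\frac12]^n\times[-1,1]^n$, and $h(-c,-x)=h(c,x)$.
\end{itemize}
In a model, every $X_i$ has unconditional density $f$ and every $S_A$ is symmetric. A model of rank $n$ also has every higher rank. We write $X^0$ for the model whose coordinates are conditionally independent. A model is \emph{strict at $N$} if there is $t_N<N^{\lambda/2}$ such that $S_B\in\K(t_N)$ whenever $|B|=N$. It is \emph{strict} if this holds for all $N\ge2$.

\begin{Proposition}\label{start}
Let $\nu$ and $\alpha$ be as in Theorem \ref{T2}(ii), or let $\nu$ and $q$ be as in Theorem \ref{T2}(i) and $\alpha=H$. One can choose $\mathbf c$ and $N_0$ such that:
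\begin{enumerate}
\item[(a)] every model of rank $n$ is strict at all $N\ge\max(N_0,n^4)$;
\item[(b)] $X^0$ is strict;
\item[(c)] almost surely $c_i\to0$, and $N^{-\alpha}\sum_{i\le N}\sigma^2c_i$ and $N^{-\alpha}\sum_{i\le N}X^0_i$ converge to a variable $Z$ with law $\nu$.
\end{enumerate}
\end{Proposition}

\begin{Proposition}\label{step}
Let $X$ be a strict model over this $\mathbf c$, let $|A|=N\ge2$, and let $u,\eta>0$. There is a strict model $X'$ over $\mathbf c$, on an extension of the probability space, such that
$$
\E\sum_i|X_i'-X_i|\le\eta\qquad\text{and}\qquad D_{S'_A}(u)>D_*(u/N^{\lambda/2})-\eta .
$$
\end{Proposition}

For Theorem \ref{T3} we use random densities instead of models. Let $b_\delta$ be the triangular density on $[-\delta,\delta]$. Fix $\omega=b_{\delta_0}$, with $\delta_0<1/2$ and variance $\sigma_0^2$. Call a random density \emph{regular} if it is even, continuous, bounded by a constant, and supported in a fixed compact subset of $(-1,1)$. A regular $\rho$ is \emph{admissible} if it has variance $\sigma_0^2$, if $\rho\ge\eps_0\omega$ for a constant $\eps_0>0$, and if for each $j\ge1$ we have $\E\rho^{*j}\in\K(t_j)$ with some $t_j<j^{\lambda/2}$. For $j=1$, all notions are formed with $(\ell,W_0)$ in place of $(\lambda,W_*)$. Our lemmas apply equally to this pair.

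\begin{Proposition}\label{exch}
Let $\rho$ be admissible, let $N,n\ge1$ and let $u,\eta>0$. There is an admissible $\rho'$ such that $\E\rho'^{*j}$ is within L\'evy distance $\eta$ of $\E\rho^{*j}$ for $j\le n$, and $D_{\E\rho'^{*N}}(u)>D_*(u/N^{\lambda/2})-\eta$.
\end{Proposition}

\section{Proofs}

\subsection{Technical lemmas}

Say that $\tilde g$ is \emph{$\eta$-close} to $g$ if $-\eta\le\tilde g(x)-g(x)\le\eta|x|^{-\lambda}$ almost everywhere. For functions supported in a fixed bounded interval, a small uniform distance implies closeness, and $\eta$-closeness implies $D_{\tilde g}\ge D_g-O(\eta)$.

\begin{Lemma}\label{tests}
(a) If a density $g$ satisfies $|x|^\lambda g(x)\le M$ everywhere and $g\ge\Lambda$ on $[-r,r]$, then $g\in\K(CM(\Lambda r)^{-\lambda})$, where $C$ depends only on $\lambda$ and $W_*$.

(b) For $0<t<t'$ there is $\eta>0$ such that every density which is $\eta$-close to a density in $\K(t)$ belongs to $\K(t')$.
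\end{Lemma}
\textbf{Proof.} We use $1-D_g(u)=\int\min(g,u|x|^{-\lambda})dx$.

(a) For $u\ge M$ we have $D_g(u)=0$. For $u<M$ the integrand is at least $\Lambda$ on $|x|\le r(u/M)^{1/\lambda}$, since $\Lambda r^\lambda\le M$. Thus $1-D_g(u)\ge2\Lambda r(u/M)^{1/\lambda}$. Compare with $L_*(u)\le Cu^{1/\lambda}$.

(b) Let $\tilde g$ be $\eta$-close to $g\in\K(t)$. Then
$$
1-D_{\tilde g}(u)\ge L_*(u/t)-\int\min(\eta,u|x|^{-\lambda})dx=L_*(u/t)-C\eta^{1-1/\lambda}u^{1/\lambda}.
$$
By (\ref{small}), $L_*(u/t)-L_*(u/t')\ge cu^{1/\lambda}$ on some interval $(0,u_0]$. This settles $u\le u_0$ for small $\eta$. For $u\ge u_0$ and $\eta\le u_0(1-t/t')$, we have $D_{\tilde g}(u)\le D_g(u-\eta)\le D_*(u/t')$. $\Box$

\medskip
The next lemma is a uniform form of the classical local limit theorem.

\begin{Lemma}\label{llt}
Fix $\theta,C_1>0$. Let $V_1,\dots,V_N$ be independent with values in $[-1,1]$, and suppose that at least $\theta N$ of their characteristic functions $\varphi_i$ satisfy $\int|\varphi_i|^4\le C_1$. For large $N$, the variable $T=N^{-1/2}\sum(V_i-\E V_i)$ has variance $v\in[c,1]$. It has a density which is at most $Ce^{-y^2/8}$ and is uniformly within $o(1)$ of the $\mathcal N(0,v)$ density. These estimates depend only on $\theta$ and $C_1$.
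\end{Lemma}
\textbf{Proof.} For the indices in question, $|\varphi_i|^4$ is the characteristic function of a density on $[-4,4]$ bounded by $C_1$. Hence $1-|\varphi_i(\xi)|^4\ge c\min(1,\xi^2)$, and $v\ge c$. The characteristic function of $T$ is therefore bounded by $e^{-c\xi^2}$ on $|\xi|\le\sqrt N$. By H\"older's inequality applied to four factors, its modulus has integral $O(\sqrt Ne^{-cN})$ over the complement. On compact sets it equals $e^{-v\xi^2/2}+O(N^{-1/2})$. Fourier inversion gives the uniform approximation.

Now split $T=T_1+T_2$, sharing these indices evenly. Both parts have densities bounded by $C$. So the density of $T$ at $y$ is at most $C\sum_j\p(|T_j|\ge|y|/2)$, and Hoeffding's inequality finishes the proof. $\Box$

\subsection{Proof of Proposition \ref{marg}}

Let $Q$ be the quantile function of $|W_0|$. By Lemma \ref{fixed}, $c_1v\le Q(v)\le c_2v$ on $(0,1)$ for positive constants $c_1,c_2$. Fix $M\ge1/c_1$. We first build an even density $g$ on $[-1,1]$ with $W_s(g)\overset d=MW_0$, whose convolution powers obey bounds independent of $M$.

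Partition $(0,1]$ into countably many cells $(a,b]$ with $b\le2a$. On each cell define $T$ by
$$
\int_a^{T(v)}x^{-\ell}dx=\frac12\int_a^v(MQ(y))^{-\ell}dy .
$$
Then $a<T(v)\le v$. Extend $T$ to an odd map, and let $g$ be the image under $T$ of $e=\frac121_{[-1,1]}$. For almost every $v>0$,
$$
g(T(v))=\big(MQ(v)/T(v)\big)^\ell\le C_M:=(2Mc_2)^\ell .
$$
So $W_s(g)\overset d=MW_0$, whatever the cells.

To choose the cells, first cut $(0,1]$ into finitely many intervals, called blocks. Let $g_j,e_j$ be the restrictions of $g,e$ to the $j$th block together with its mirror image. As the cells in that block shrink, $g_j\to e_j$ weak-$*$. Hence $g_j*\psi\to e_j*\psi$ uniformly, for each $\psi\in L^1$. By refining the blocks one after another, we can make every $g_i*g_j$ with $i\ne j$ as close as we wish, uniformly, to $e_i*e_j$. For a family of blocks of length at most $\eps$, and $|x|>\eps$, the diagonal sums $\sum_jg_j*g_j(x)$ and $\sum_je_j*e_j(x)$ both lie in $[0,C_M^2\eps]$. Indeed, only $|y-x/2|\le\eps/2$ contributes to the convolution integrals.

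Do this first on $(0,\frac12]$, with blocks of length at most $\eps_1=1/(100C_M^2)$. Call the resulting part $g'$. Its self-convolution is continuous and equals $\int g'^2\ge1/4$ at $0$. So $g'*g'\ge1/10$ on some $[-r,r]$ with $0<r\le\eps_1$. Then treat $(\frac12,1]$ with blocks of length at most $r$, obtaining $g''$, with corresponding part $e''$ of $e$. We can arrange that
$$
|g*g-e*e|\le\tfrac1{40}\ \text{ for }|x|>\eps_1,\qquad |g''*g''-e''*e''|\le\tfrac1{40}\ \text{ for }|x|>r .
$$
Now $e*e(x)=(2-|x|)_+/4$, and $e''*e''\ge1/5$ on $[-\eps_1,\eps_1]$. Therefore
$$
\tfrac1{10}\,1_{[-3/2,3/2]}\le g*g\le1+C_M1_{[-\eps_1,\eps_1]} .
$$
It follows that $|x|^\lambda g^{*2}(x)\le2^\lambda+1$, that $g^{*N}\le2$ for $N\ge3$, and that $\int|\hat g|^4=2\pi g^{*4}(0)\le4\pi$. Also, for each $N\ge2$, $g^{*N}$ has a positive lower bound on $[-\frac12,\frac12]$ depending only on $N$.

Use these bounds for small $N$ and Lemma \ref{llt} for large $N$. Lemma \ref{tests}(a) gives $g^{*N}\in\K(CN^{(\lambda-1)/2})$ for all $N\ge2$, with $C$ independent of $M$. Finally, scale $g$ by $\delta=M^{-1/(2-s)}$. The resulting density $f$ has $W_s(f)\overset d=W_0$ and $f^{*N}\in\K(C\delta^{\lambda-1}N^{(\lambda-1)/2})$. Take $M$ large. $\Box$

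\subsection{Proof of Proposition \ref{start}}

Choose $\gamma>0$ with $\alpha+\gamma<1$, and with $\alpha+\gamma<q/2$ in case (ii). Put $a=1/(1-\alpha-\gamma)$ and
$$
d_i=i^\alpha-(i-1)^\alpha\le i^{\alpha-1},\qquad T_i(z)=z\big(1+|z/i^\gamma|^{\lambda-1}\big)^{-1/(\lambda-1)} .
$$
The $T_i$ are the maps used by Hilhorst \cite{H}. They satisfy $|T_i|\le i^\gamma$, $T_i(z)\to z$ and $T_i'(z)=(T_i(z)/z)^\lambda$. Let $Z$ have law $\nu$, and let $\tau\ge n_0$ be an independent finite random time, chosen below. Set
$$
\mu_i=\sigma^2c_i=1_{\{i\ge\tau\}}\,d_i\,T_i(Z).
$$
Then $|\mu_i|\le i^{-1/a}$, so $|c_i|\le1/2$ if $n_0$ is large. The conditional mean of $X_i$ is $\mu_i$. Toeplitz's lemma gives $N^{-\alpha}\sum_{i\le N}\mu_i\to Z$. As $\alpha>1/2$, Hoeffding's inequality and the Borel--Cantelli lemma complete the proof of (c).

Consider a model of rank $n\le N^{1/4}$ and a set $B$ with $|B|=N$. Write
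$$
S_B/N^H=\mu+\eps V,\qquad \mu=N^{-H}\sum_{i\in B}\mu_i,\qquad \eps=N^{1/2-H},
$$
and let $g$ be the density of this variable. The first $n$ coordinates contribute $O(N^{-1/4})$ to $V$, and $\sum_{i\in B}\mu_i^2=o(N)$ uniformly. Apply Lemma \ref{llt}, conditionally on $(Z,\tau)$, to the other coordinates. For large $N$, the conditional density of $V$ is at least $c$ on $[-2,2]$. It is also bounded above by a deterministic function $k_N$ with
$$
k_N(y)\le Ce^{-y^2/C},\qquad \int k_N\to1.
$$
None of these bounds depends on $B$, on the model, or on the law of $\tau$.

Let $\theta_N\le1/2$ decrease to $0$, with $\theta_N\ge1/\log N$ for large $N$. One more condition of slow decrease will be imposed below. Choose $\tau_0$ with $\p(\tau_0>N^a)\ge\theta_N$ for all $N$, and put $\tau=\max(\tau_0,n_0)$. We prove that $g\in\K(1-\theta_N/8)$ for $N\ge N_0$, with $N_0$ independent of $n_0$. Since $H(\lambda-1)=\lambda/2$, this gives (a).

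\emph{Small levels.} On $\{\tau>N^a\}$ we have $|\mu|\le N^{-H}\le\eps$. So $g\ge c\theta_N/\eps$ on $[-\eps,\eps]$, and
$$
1-D_g(u)\ge2\min\big\{c\theta_N,\ (c\theta_N/\eps)^{1-1/\lambda}u^{1/\lambda}\big\}.
$$
As $\theta_N/\eps\to\infty$, this is at least $L_*(2u)$ for large $N$ and all $u\le u_N:=c'\theta_N^\lambda$. Thus $D_g(u)\le D_*(2u)$ for $u\le u_N$.

\emph{Large levels, case (ii).} Here $|\mu|\le CN^{\alpha+\gamma-H}$, so
$$
|x|^\lambda g(x)\le C\eps^{-1}N^{\lambda(\alpha+\gamma-H)}=CN^{\lambda(\alpha+\gamma-q/2)}\le u_N
$$
for large $N$. Hence $D_g(u)=0$ for $u\ge u_N$.

\emph{Large levels, case (i).} Given $\tau$, we have $\mu=b\,\psi(Z)$, where $\psi$ is a convex combination of the $T_i$ and $b=N^{-H}\sum_{i\in B,\,i\ge\tau}d_i$. As $(d_i)$ decreases, $b\le1$; on $\{\tau>N^a\}$ we have $b\le N^{-H}$. Jensen's inequality gives $\psi'(z)\ge(\psi(z)/z)^\lambda$, so $m(\psi^{-1}G)\le m(G)$. Thus $\psi(Z)\in\K(1)$, and Lemma \ref{basic}(b) gives $\mu\in\K(1-\theta_N/2)$ for large $N$.

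Put $\eta=\eps^{(\lambda-1)/(2\lambda)}$ and $G_y=\{x:x+\eps y\in G,\ |\eps y|\le\eta|x|\}$. Then $m(G_y)\le(1+\eta)^\lambda m(G)$, and
$$
\p(\mu+\eps V\in G,\ |\eps V|\le\eta|\mu|)\le\int k_N(y)\,\p(\mu\in G_y)\,dy .
$$
If instead $|\eps y|>\eta|\mu|$, then $x=\mu+\eps y$ satisfies $|x|\le(1+1/\eta)\eps|y|$. The conditional density at $x$ is then at most
$$
\eps^{-1}k_N(y)\le C(1+1/\eta)^\lambda\eps^{\lambda-1}|x|^{-\lambda}=o(1)\,|x|^{-\lambda}.
$$
Hence there is $\zeta_N\to0$, independent of $(\theta_N)$, such that for all $v$ and $G$,
\begin{equation}\label{noise}
\int_Gg\le(1+\zeta_N)\big[D_*(v)+v(1-\theta_N/2)m(G)\big]+\zeta_Nm(G).
\end{equation}
We require $\zeta_N=o(\theta_N^{\lambda+1})$. For $w\ge u_N$, take $v=(1+\theta_N/4)w$. Since $W_*$ is bounded and $(1-x-y)_+\le(1-x)_+(1-y)_+$ for $x,y\ge0$, we have $D_*(v)\le(1-c\theta_Nu_N)D_*(w)$. For large $N$, (\ref{noise}) is therefore at most $D_*(w)+w(1-\theta_N/8)m(G)$. This covers the remaining levels and proves (a).

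In particular $X^0$ is strict at all $N\ge N_0$. For $2\le|B|<N_0$, the density of its sum over $B$ tends to $f^{*|B|}$ as $n_0\to\infty$, uniformly in the point and in $B$. Proposition \ref{marg} and Lemma \ref{tests}(b) now give (b). $\Box$

\subsection{Proof of Proposition \ref{step}}

We may assume that the rank $n$ is at least $\max A$. By the Stone--Weierstrass theorem, $h$ is a uniform limit of finite sums of products $a_0(c)\prod a_i(x_i)$ of continuous functions. A convolution of at least two bounded functions with compact support is continuous. Hence $S_A$ has a continuous density $g$. Apply Lemma \ref{osc} to $g$, with $t$ slightly below $N^{\lambda/2}$, so that $\lim_kD_{g\phi_k}(u)>D_*(u/N^{\lambda/2})-\eta$.

Write $x_A=\sum_{i\in A}x_i$ and $e_k(c,x)=h(c,x)(\phi_k(x_A)-1)$. Let $r_{k,i}(c,x_i)$ be the integral of $e_k$ against $\prod_{j\ne i}f(x_j)dx_j$, and let $r_{k,0}(c)$ be its integral against $\prod_jf(x_j)dx_j$. Put
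$$
h_k=h+e_k-\sum_{i=1}^nr_{k,i}+(n-1)r_{k,0}.
$$
This function is continuous and has the required symmetry. It gives exactly the same one-dimensional conditional marginals as $h$. We claim that, as $k\to\infty$:
\begin{enumerate}
\item all the $r_{k,i}$ tend to $0$ uniformly;
\item for $B\subset\{1,\dots,n\}$ with $|B|\ge2$ and $B\ne A$, the image of $e_k\prod f(x_i)\,dx$ under $x\mapsto x_B$ has a density tending to $0$, uniformly in the point and in $c$.
\end{enumerate}
The $\phi_k$ are uniformly bounded, so it is enough to treat a product $h$. Put $u_i=a_if$. Claim 1 holds because $\phi_k\to1$ weak-$*$, and the translates by $[-1,1]$ of the convolution of the $u_j$, $j\in A\setminus\{i\}$, form a compact subset of $L^1$.

The density in claim 2 is multilinear in the $u_i$. For each $j\in B$ it is bounded by $C\|u_j\|_\infty\prod_{i\ne j}\|u_i\|_1$. Since $|B|\ge2$, we can always take $j$ different from a given index. So we may replace the $u_i$, one at a time, by smooth compactly supported $L^1$ approximations with the same supremum bounds. For such functions the density at $y$ is $\int R(z,y)(\phi_k(z)-1)dz$, where $R$ is the joint signed density of the linearly independent forms $(x_A,x_B)$. As $R$ is continuous with compact support, the functions $R(\cdot,y)$ form a compact subset of $L^1$. This proves claim 2.

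By claim 1, $h_k>0$ for large $k$, so it defines a model $X'$. The density of $S_A'$ is uniformly within $o(1)$ of $g\phi_k$. For every other $B$ with $|B|\ge2$, the densities of $S'_B$ and $S_B$ differ by $o(1)$, uniformly in the point and in $B$. Indeed, nothing changes if $B$ misses $\{1,\dots,n\}$. If $B$ meets both this set and its complement, apply claim 2 with one extra coordinate from $B$. The other coordinates only convolve the error with a probability law.

Proposition \ref{start}(a) gives strictness at all sizes from $\max(N_0,n^4)$ on. For large $k$, Lemma \ref{tests}(b) gives it at the finitely many other sizes, and the inequality for $D_{S'_A}(u)$ holds as well.

Finally, for each $c$, the law $h_k\prod f\,dx$ converges to $h\prod f\,dx$ on every Borel set. Cut the cube into finitely many small boxes. Conditionally on $c$, couple the boxes containing $(X_i)_{i\le n}$ and $(X'_i)_{i\le n}$ maximally, and keep $X_i'=X_i$ for $i>n$. By dominated convergence, $\E\sum|X_i'-X_i|\le\eta$ for small boxes and large $k$. $\Box$

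\subsection{Proof of Proposition \ref{exch}}

Apply Lemma \ref{osc} to $g=\E\rho^{*N}$ as in the previous proof. For a small $\eps<\eps_0$, write $\rho=(1-\eps)\mu+\eps\omega$. Then $\mu$ is regular, has variance $\sigma_0^2$, and is bounded by a constant $C_\mu$. Put $\bar\mu_j=\E\mu^{*j}$.

\medskip
\noindent\textbf{Claim.} \emph{There is $C_0$ with the following property. For all $J\ge N$ and $\zeta>0$, and all large $k$, there is a regular $\mu'$ such that:}
\begin{enumerate}
\item \emph{its variance is within $\zeta$ of $\sigma_0^2$;}
\item \emph{for $j\le J$, $\E\mu'^{*j}$ is $\zeta$-close to $\bar\mu_j$ if $j\ne N$, and to $\phi_k\bar\mu_N$ if $j=N$;}
\item \emph{$|y|^\lambda\,\E\mu'^{*j}(y)\le C_0j^\lambda(1-\eps)^{-j/2}$ for all $j\ge2$.}
\end{enumerate}

We first deduce the proposition. Put $\rho'=(1-\eps)\mu'+\eps\omega'$, where $\omega'(y)=(1+\theta(y^2-\sigma_0^2))\omega(y)$. The random number $\theta=O(\zeta/\eps)$ is chosen to give $\rho'$ variance $\sigma_0^2$. For small $\zeta$ we have $\omega/2\le\omega'\le2\omega$.

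Expand $\rho'^{*j}$ by the binomial formula. Lemma \ref{llt} applies to the terms with at least $\eps j/2$ factors $\omega'$. The other terms containing $\omega'$ have exponentially small total weight, bounded densities and support in $[-j,j]$. The term without $\omega'$ is controlled by property 3. Thus, for large $j$,
$$
|y|^\lambda\,\E\rho'^{*j}(y)\le Cj^{(\lambda-1)/2},\qquad \E\rho'^{*j}\ge cj^{-1/2}\ \text{ on }[-\sqrt j,\sqrt j].
$$
By Lemma \ref{tests}(a), we can fix $J\ge\max(N,n)$, independently of $\zeta$, so that $\E\rho'^{*j}\in\K(j^{\lambda/2}/2)$ for $j>J$.

Now let $\zeta\to0$ and $k\to\infty$. For $j\le J$, property 2 gives $\E\mu'^{*j}\to\bar\mu_j$ weakly. So the terms of $\E\rho'^{*j}$ that contain $\omega'$ converge uniformly to the corresponding terms of $\E\rho^{*j}$. It follows that $\E\rho'^{*j}$ converges weakly to $\E\rho^{*j}$, and is $o(1)$-close to it when $j\ne N$. Since $\|g-(1-\eps)^N\bar\mu_N\|_\infty\le N\eps\|\omega\|_\infty$, the density $\E\rho'^{*N}$ is $(O(\eps)+o(1))$-close to $g\phi_k$. If $\eps$ was chosen small enough, Lemma \ref{tests}(b) shows that $\rho'$ is admissible, and the required inequality for $D$ follows.

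\medskip
\noindent\textbf{Proof of the claim.} We take $\mu'$ close to the empirical measure of a large sample whose law has been reweighted.

\emph{The sample.} For large $L$, let $\Pi$ be the probability density on $\R^L$ proportional to $\chi(x)\,\E\prod_{i\le L}\mu(x_i)$. Here $\chi\in[0,1]$ is a continuous function of $|L^{-1}\sum x_i^2-\sigma_0^2|$, equal to $1$ below $L^{-1/4}$ and to $0$ above $2L^{-1/4}$. By Chebyshev's inequality, the cutoff changes the joint density of any $J$ coordinates by a factor $1+o(1)$, uniformly, as $L\to\infty$.

Let $\mathcal L$ consist of the forms $\pm x_{i_1}\pm\dots\pm x_{i_N}$ with distinct indices, keeping one from each opposite pair. Let $\Pi_k$ be the probability density proportional to
$$
\Pi(x)\prod_{l\in\mathcal L}\phi_k(l(x)).
$$
For a nonzero linear form $l_0$ with integer coefficients, let $\Pi^{l_0}$ and $\Pi_k^{l_0}$ be its densities under $\Pi$ and $\Pi_k$. Then $\Pi^{l_0}\le2C_\mu$ and $\Pi_k^{l_0}\le C_L$, where $C_L$ does not depend on $k$ or $l_0$. For each $r>0$ we have, uniformly on $|y|\ge r$ as $k\to\infty$,
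\begin{equation}\label{equi}
\Pi_k^{l_0}(y)=o(1)+\begin{cases}\Pi^{l_0}(y)\,\phi_k(y/a)&\text{if }l_0=al\text{ with }l\in\mathcal L,\\ \Pi^{l_0}(y)&\text{otherwise.}\end{cases}
\end{equation}

To prove this, take out the factor which is constant on the hyperplane $\{l_0=y\}$, if there is one. In the other factors, approximate $\Phi$ uniformly by its Fej\'er sums in $\vartheta$. The constant terms give $\Pi^{l_0}(y)$. Up to a unimodular constant, every other term is the integral over the hyperplane of a continuous compactly supported function times $e^{2\pi ik\Psi}$, where $\Psi=\sum_ln_le^{l^2}$ and the integers $n_l$ are not all zero.

The forms $l$ occurring here are nonconstant on the hyperplane. Since $y\ne0$, no form $l\pm l'$ with $l\ne l'$ vanishes identically there. So the polynomials $l^2$ and all their differences are nonconstant on the hyperplane. Comparing growth along a generic line shows that the analytic function $\Psi$ is nonconstant there. Its critical set is therefore null. Discard a neighbourhood of that set of small measure, approximate the amplitude by a smooth one, and integrate by parts. This shows that the integral tends to $0$, locally uniformly in $y\ne0$. The same argument on $\R^L$ shows that the normalizing constant of $\Pi_k$ tends to $1$. This proves (\ref{equi}).

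\emph{The random density.} Let $x$ have density $\Pi_k$, and put $\mu_x=\frac1{2L}\sum_i(\delta_{x_i}+\delta_{-x_i})$. Independently of $x$, let
$$
\mu'=\begin{cases}\mu_x*b_\delta&\text{with probability }1-\zeta_1,\\ \nu_1:=\frac12b_{\delta_1}+\frac12b_{\sqrt2\delta_0}&\text{with probability }\zeta_1.\end{cases}
$$
The second alternative supplies a lower bound near $0$, where (\ref{equi}) is not available. We have $|y|^\lambda b_\delta^{*j}(y)\le j^\lambda\delta^{\lambda-1}$, and hence $|y|^\lambda\nu_1^{*j}(y)\le Cj^\lambda$ uniformly in $\delta_1$.

The measure $\E\mu_x^{*j}$ is the average of the laws of the $(2L)^j$ expressions $\pm x_{i_1}\pm\dots\pm x_{i_j}$. Those with a repeated index form a proportion at most $j^2/L$. Those which vanish identically contribute $b_\delta^{*j}$ after smoothing. We choose the parameters in the following order.
\begin{itemize}
\item Take $\zeta_1$ small and $L$ large in terms of $J$ and $\zeta$. Then take $J'\ge J$ with $(1-\eps)^{-J'/2}\ge C_L$.
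\item Take $\delta_1$, and then $r$, so small that $2r(C_L+1)\le\zeta_1$, and that $\zeta_1\nu_1^{*j}\ge C_\mu\|\Phi\|_\infty$ on $[-2r,2r]$ for $j\le J$.
\item Take $k$ so large that the error in (\ref{equi}) is at most $\zeta_1$ for the finitely many nonzero expressions with $j\le J'$. On $|y|\ge r$, their densities are then at most $C_1=2C_\mu\|\Phi\|_\infty+1$.
\item Finally take $\delta<r/J'$ small.
\end{itemize}
Property 1 follows from the cutoff $\chi$. On $|y|\ge2r$, property 2 follows from (\ref{equi}) for distinct indices, and from the bound $C_1j^2/L$ for repeated indices. On $|y|\le2r$, its lower bound is supplied by $\zeta_1\nu_1^{*j}$, and its upper bound follows from
$$
|y|^\lambda\,\E\mu'^{*j}(y)\le2rC_L+j^\lambda\delta^{\lambda-1}+C\zeta_1j^\lambda .
$$
Property 3 follows from these estimates and the bound $C_1$ when $j\le J'$, and from the bound $C_L$ when $j>J'$. The resulting constant $C_0$ does not depend on $J$ or $\zeta$. $\Box$

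\subsection{Proof of Theorem \ref{T1}}

We begin with the computation of \cite{UTS}. By (\ref{gamma}) and Assumption \ref{A2}, $F_s[X_1](\xi)=1-\beta\xi^2+o(\xi^2)$. So $Z_N=S_N/N^H$ satisfies
$$
F_q[Z_N](\xi)=\exp_p\big(N\ln_pF_s[X_1](\xi/\sqrt N)\big)\longrightarrow\exp_p(-\beta\xi^2).
$$
By L\'evy's theorem, $\Gamma W_q(Z_N)$ converges in law to $\Gamma W_*$. Hence $W_q(Z_N)$ is tight, and by the uniqueness noted after (\ref{gamma}) it converges in law to $W_*$. By (\ref{D}), $D_{Z_N}(u)\to D_*(u)$ for each $u$.

Choose $u$ with $D_*(u)=0$. The bound $\p(|Z_N|>R)\le D_{Z_N}(u)+u\,m(|x|>R)$ proves tightness. By Lemma \ref{basic}(a), every limit law $\nu$ satisfies $D_\nu\le D_*$. $\Box$

\subsection{Proof of Theorem \ref{T2}}

Take $f$ from Proposition \ref{marg}. Since $W_s(f)\overset d=W_0$, it satisfies Assumption \ref{A2} with the given $\beta$. Take $X^0$ from Proposition \ref{start}. For (iii), use case (ii) with $\nu=\delta_0$, so that $X^0$ is i.i.d.

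Fix $\eps>0$, and list all triples $(A,u,\eta)$ with $A$ finite, $|A|\ge2$ and $u,\eta$ positive rationals. At step $n$, use Proposition \ref{step} to pass from $X^{n-1}$ to a strict model $X^n$ whose sum over $A$ satisfies, for the $n$th triple,
\begin{equation}\label{open}
D_{S_A}(u)>D_*(u/|A|^{\lambda/2})-\eta .
\end{equation}
By lower semicontinuity, there is $r_n>0$ such that (\ref{open}) persists for every variable within $L^1$ distance $r_n$ of this sum. We make the steps so small that
$$
\E\sum_i|X_i^n-X_i^{n-1}|\le2^{-n}\min(\eps,r_1,\dots,r_{n-1}).
$$
Then $X^n$ converges to a sequence $X$ with $\E\sum|X_i-X_i^0|\le\eps$, and $X$ satisfies (\ref{open}) for every triple.

Each $X_i$ has density $f$. Each $S_A$ is symmetric and, by Lemma \ref{basic}(a), belongs to $\K(|A|^{\lambda/2})$. Thus $D_{S_A}(u)=D_*(u/|A|^{\lambda/2})$ for rational $u$, and by continuity for all $u$. Lemma \ref{basic}(c) gives (\ref{goal}), so $X$ is completely $q$-independent. Since $\sum|X_i-X_i^0|<\infty$ almost surely, Proposition \ref{start}(c) gives the stated limits. $\Box$

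\subsection{Proof of Theorem \ref{T3}}

By Lemmas \ref{llt} and \ref{tests}(a), and scaling, $\omega^{*j}\in\K(C\delta_0^{\lambda-1}j^{(\lambda-1)/2})$ for all $j$, with $\ell$ in place of $\lambda$ when $j=1$. So $\rho_0=\omega$ is admissible if $\delta_0$ is small.

Repeat the preceding iteration with Proposition \ref{exch}, over all triples $(N,u,\eta)$ with $N\ge1$. At step $n$, control in L\'evy distance the sums of every size up to $n$ and of every size already treated. We obtain admissible densities $\rho_n$ such that, for each $N$, $\E\rho_n^{*N}$ converges weakly to a symmetric law with $D(u)=D_*(u/N^{\lambda/2})$.

Let $X$ be a weak limit point, in $[-1,1]^{\mathbb N}$, of the sequences that are conditionally i.i.d.\ with density $\rho_n$. It is exchangeable, and by Lemma \ref{basic}(c) it satisfies (\ref{goal}). Hence it is $q$-independent and satisfies Assumption \ref{A2}. Moreover
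$$
\E X_1X_2=0,\qquad \E X_1^2=\sigma_0^2,\qquad \E X_1^2X_2^2=\sigma_0^4 .
$$
By de Finetti's theorem $X$ is conditionally i.i.d. These identities show that the conditional mean is $0$ and the conditional variance is $\sigma_0^2$, almost surely. The classical central limit theorem, applied conditionally, gives the limit $\mathcal N(0,\sigma_0^2)$. $\Box$

\subsection{Proof of Theorem \ref{T4}}

We combine the invariance of \cite{H} with a coupling of symmetric unimodal laws, in the spirit of joint mixability \cite{WW}. Let $g(x)=c(1+x^2)^{-\lambda}$. By the proof of Lemma \ref{fixed}, $W_q(g)\overset d=W_*$ for type II and a suitable $\beta$.

On $x>0$ use the coordinate $t=x^{1-\lambda}$, in which $m$ is a multiple of Lebesgue measure. The function $w(t)=x^\lambda g(x)$ is strictly unimodal and tends to $0$ at both ends. Take a nonzero smooth function $\chi$ with compact support in $(0,\max w)$. For small $\eps$, the map $\Psi(t)=t+\eps\chi(w(t))$ is a diffeomorphism of $(0,\infty)$. Define an even function $\tilde g$ by $x^\lambda\tilde g(x)=w(\Psi^{-1}(t))$.

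Each interval $\{w>u\}$ has simply been translated by $\eps\chi(u)$. So $\tilde g$ is a density and $W_q(\tilde g)\overset d=W_*$. It is smooth and positive, and for small $\eps$ its derivative is negative on $(0,\infty)$. It agrees with $g$ near $0$ but not everywhere, so it is not $q$-Gaussian.

Let $R$ and $\tilde R$ have densities $-2rg'(r)$ and $-2r\tilde g'(r)$ on $(0,\infty)$, and couple them increasingly. These positive densities agree outside a fixed compact interval and are uniformly close. Hence $\tilde R/R\to1$ uniformly as $\eps\to0$. Put $a_1=R$ and $a_N=N^H\tilde R$ for $N\ge2$. Since $H<1$, for small $\eps$ we have
$$
|a_N-a_{N-1}|\le R\le a_N+a_{N-1},\qquad N\ge2.
$$
So there are vectors $v_0=0,v_1,v_2,\ldots$ in $\R^3$, measurable functions of $R$, with $|v_N|=a_N$ and $|v_N-v_{N-1}|=R$.

Let $\Theta$ be uniform on the unit sphere and independent of $R$, and put $X_N=\langle\Theta,v_N-v_{N-1}\rangle$. By Archimedes' theorem, $\langle\Theta,v\rangle$ is uniform on $[-|v|,|v|]$. Therefore each $X_N$ has density $g$, while $S_N/N^H$ has density $\tilde g$ for $N\ge2$. Thus (\ref{goal}) holds for all initial segments. $\Box$

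\subsection{Proof of Corollary \ref{C1}}

Use the sequence constructed for Theorem \ref{T2}(ii) with $\alpha=3/5<q/2$. A computation of means and variances shows that, in probability,
$$
\frac1{nh_n}\sum_{i\le n}K_i\to1,\qquad \frac1{\sqrt{nh_n}}\sum_{i\le n}K_i\big(r(U_i)-r(x)\big)\to\frac12r''(x)\int u^2K(u)du .
$$
It remains to treat $(nh_n)^{-1/2}\sum K_iX_i$. With $\mu_i=\sigma^2c_i$, write
$$
X_i=\mu_i+(X_i^0-\mu_i)+(X_i-X_i^0),
$$
and condition on $\mathbf c$. For large $n$, the first part contributes a term with mean $n^{-3/5}\sum_{i\le n}\mu_i\to Z$ and variance $O(n^{-1}\sum_{i\le n}\mu_i^2)\to0$. By Lindeberg's theorem, the contribution of the second part converges in law to $\mathcal N(0,\sigma^2\int K^2)$, which does not depend on $\mathbf c$. The contribution of the third part tends to $0$, because $\sum|X_i-X_i^0|<\infty$. Slutsky's lemma completes the proof. $\Box$

\end{document}
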